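# Kriging error bounds outside the RKHS for arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a function lies in the reproducing kernel Hilbert space (RKHS) of the covariance, its kriging error is at most a constant times the kriging standard deviation, whatever the design. We ask whether this property characterizes the RKHS. For Matérn and exponential covariances, in every dimension, it does not. If the RKHS is $H^s$, the bound holds on a Sobolev space $W^{t,p}$ with some $t<s$ if and only if $p>2$. This depends on the covariance itself, since the extension fails for another covariance with the same RKHS. Our method also removes the mesh ratio from the known convergence rates for these rougher functions.

## 1 Introduction

A kriging model of a computer experiment returns a prediction and a standard deviation at each point. A common check of the model is that the *standardized errors*, that is, the prediction errors divided by the standard deviations, remain moderate (Jones et al., 1998). In a sequential procedure, one would like this to hold for every design, because such procedures often produce tight clusters and large gaps.

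The classical guarantee covers the functions of the RKHS. Vazquez and Bect (2009) use it to show that these functions belong to the set $\mathcal G$ on which kriging is pointwise consistent for all designs. They also point out a flaw in the argument by which Yakowitz and Szidarovszky (1985) extended consistency to all continuous functions.

There is a large literature on functions outside the RKHS (Brownlee and Light, 2004; Narcowich et al., 2006; Hangelbroek et al., 2010; Tuo and Wang, 2020; Ehring et al., 2025). These results either assume quasi-uniform designs or deteriorate as two points approach each other. Polynomial splines on the line tolerate arbitrary knots (Shadrin, 2001), but the proofs rely on the ordering of the line. We obtain bounds that hold in any dimension without any separation of the points.

Section 2 states two problems. Section 3 answers the first, on standardized errors, and Section 4 answers the second, on convergence rates. Sections 5 and 6 contain the proofs.

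## 2 Standardized errors and the RKHS

Consider a centered stationary process on $\mathbb R^d$ with covariance $k(x-y)$ and spectral density $S=\tilde k$, where $\tilde f(u)=\int f(y)e^{-iu\cdot y}dy$. Our standing assumption is:

**Assumption 1.** There are $s>d/2$ and $c,C>0$ such that
$$c(1+|u|)^{-2s}\le S(u)\le C(1+|u|)^{-2s}.$$

The RKHS $\mathcal H$ is then $H^s(\mathbb R^d)$, with inner product $(f,g)_{\mathcal H}=(2\pi)^{-d}\int\tilde f\,\overline{\tilde g}/S$. We write $\|\cdot\|_\tau$ for the norm of $H^\tau(\mathbb R^d)$. For $\mu\in H^{-s}$ and $g\in H^s$, we have $\langle\mu,g\rangle=(k*\mu,g)_{\mathcal H}$.

A *design* is a finite set $X\subset\mathbb R^d$. The kriging predictor of $f(x)$ is $I_Xf(x)=\langle\lambda_{X,x},f\rangle$, where $\lambda_{X,x}$ is the measure on $X$ whose masses are the kriging weights. On $\mathcal H$, the map $I_X$ is the orthogonal projection onto the span of the $k(\cdot-y)$, $y\in X$. The error functional $\mu_{X,x}=\delta_x-\lambda_{X,x}$ and the kriging standard deviation satisfy
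$$k*\mu_{X,x}=0\ \text{ on }X,\qquad \sigma(x;X)=\|k*\mu_{X,x}\|_{\mathcal H}\asymp\|\mu_{X,x}\|_{-s}.$$

**Definition 1.** A function $f:\mathbb R^d\to\mathbb R$ has *bounded standardized errors* if there is $M<\infty$ such that
$$|f(x)-I_Xf(x)|\le M\,\sigma(x;X)\qquad\text{for all }X\text{ and }x.$$
We denote the space of these functions by $\mathcal Z$.

The set $\mathcal G$ of Vazquez and Bect consists of the $f$ such that, along every sequence of evaluation points, the error at $x$ tends to zero whenever the kriging variance at $x$ does. Thus $\mathcal H\subset\mathcal Z\subset\mathcal G$.

A function belongs to $\mathcal H$ exactly when $|\langle\mu,f\rangle|\le M\|k*\mu\|_{\mathcal H}$ for some $M$ and *all* finitely supported measures $\mu$ (Wendland, 2005, Chapter 10). Definition 1 tests only the kriging error functionals. The following question does not seem to have been raised.

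**Problem 1.** Is $\mathcal Z=\mathcal H$? If not, does $\mathcal Z$ contain a whole class of functions with fewer than $s$ derivatives?

There is a parallel question for rates. Let $X$ lie in a bounded Lipschitz domain $\mathbb X$. Its fill distance is $h_X=\sup_{y\in\mathbb X}\operatorname{dist}(y,X)$. Its mesh ratio $\rho_X$ is $h_X$ divided by half the smallest distance between its points. The escape theorem of Narcowich et al. (2006; see also Tuo and Wang, 2020, Section 4) gives
$$\|f-I_Xf\|_{L^2(\mathbb X)}\le C\,h_X^{\,t}\,\rho_X^{\,s-t}\,\|f\|_t,\qquad d/2<t\le s.\tag{1}$$

**Problem 2.** Is there a class of smoothness $t<s$ on which the rate $h_X^t$ holds without the factor $\rho_X^{s-t}$?

## 3 Bounded standardized errors for rough functions

The answers require information on the covariance beyond its RKHS.

**Assumption 2.** The density $S$ is smooth, and $|\partial^\alpha S(u)|\le C_\alpha(1+|u|)^{-2s-|\alpha|}$ for every multi-index $\alpha$.

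Both assumptions hold for the Matérn covariance of regularity $\nu$, with $s=\nu+d/2$. They also hold for the exponential covariances $e^{-a|y|^\beta}$, $0<\beta<2$, with $s=(d+\beta)/2$. For the latter, the upper bounds follow from $|\partial^\alpha(k-1)(y)|\le C_\alpha|y|^{\beta-|\alpha|}$ near the origin and rapid decay at infinity. The lower bound is the classical estimate for stable densities (Blumenthal and Getoor, 1960).

Let $f=\sum_{j\ge0}f_j$ be a Littlewood–Paley decomposition, with $f_j$ of frequency at most $2^{j+1}$. We denote by $B^t_p$ the Besov space $B^t_{p,\infty}(\mathbb R^d)$, with norm
$$\|f\|_{t,p}=\sup_j2^{jt}\|f_j\|_{L^p}.$$
We have $B^{t'}_p\subset W^{t,p}\subset B^t_p$ for $t'>t$, and $B^t_\infty$ is the Hölder space $C^t$ when $t$ is not an integer. We always take $t>d/p$, so that the functions are continuous.

**Theorem 1.** *Under Assumptions 1 and 2, there is $\varepsilon>0$, depending only on $k$, with the following property. If $2<p\le\infty$ and $t>s-\varepsilon(1-2/p)$, there is $C$ such that*
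$$|f(x)-I_Xf(x)|\le C\,\|f\|_{t,p}\,\sigma(x;X)\tag{2}$$
*for all $f\in B^t_p$, all designs $X$ and all $x\in\mathbb R^d$.*

For example, if $s-\varepsilon<t<s$, the function $\sum_{j\ge0}2^{-jt}\cos(2^jy_1)$ belongs to $\mathcal Z$, although there is no ball on which it agrees with an element of $\mathcal H$. Since $\mathcal Z\subset\mathcal G$, the consistency claimed by Yakowitz and Szidarovszky holds for these covariances on $C^t$, $t>s-\varepsilon$, whether or not the Lebesgue constant is bounded.

The next result limits possible extensions.

**Proposition 1.** *Let $1\le p\le\infty$ and $t>d/p$.*

i) *Under Assumption 1, the inclusion $B^t_p\subset\mathcal Z$ implies $t\ge s-\frac d2(1-2/p)$.*

ii) *If Assumption 2 also holds, $d\ge2$, $s\ge3/2$ and $p>2$, the inclusion implies $t\ge s-\frac12(1-2/p)$.*

iii) *For every $s>d/2$, there is an isotropic covariance satisfying Assumption 1 for which $\mathcal Z$ contains no space $B^t_p$ with $t<s$.*

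Theorem 1 and assertion i) answer Problem 1.

**Corollary 1.** *Under Assumptions 1 and 2, $\mathcal Z$ contains $W^{t,p}(\mathbb R^d)$ for some $t\in(d/p,s)$ if and only if $p>2$.*

By assertion iii), no argument that uses only the norm equivalence of $\mathcal H$ and $H^s$ can prove Theorem 1. We have not determined the best $\varepsilon$. Our proof gives a small value, and assertion ii) shows that it cannot exceed $1/2$ when $d\ge2$ and $s\ge3/2$.

## 4 Convergence rates without the mesh ratio

For a nonempty bounded open set $\mathbb X$, let
$$E(X)=\sup\{\|g-I_Xg\|_{L^2(\mathbb X)}:\ \|g\|_{\mathcal H}\le1\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. The number $\varepsilon$ of Theorem 1 can be chosen so that, if $2<p\le\infty$ and $s-\varepsilon(1-2/p)<t<s$, then*
$$\|f-I_Xf\|_{L^2(\mathbb X)}\le C\,E(X)^{t/s}\,\|f\|_{t,p}$$
*for all $f\in B^t_p$ and all designs $X\subset\overline{\mathbb X}$. The constant depends only on $k,p,t$ and $\mathbb X$.*

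On a bounded Lipschitz domain, $E(X)\le Ch_X^s$ (Arcangéli et al., 2007). Hence
$$\|f-I_Xf\|_{L^2(\mathbb X)}\le C\,h_X^{\,t}\,\|f\|_{t,p},$$
which answers Problem 2. For $t$ close to $s$, any integrability beyond $L^2$ thus removes the mesh ratio from (1). The order $h_X^t$ is optimal, as one sees by placing bumps of height $h_X^t$ between the points of a grid.

## 5 Proof of Theorems 1 and 2

We measure an error functional by the sum of its local $H^{-s}$ norms on dyadic cubes, and show that this sum decreases geometrically with the scale. Cubes without design points contribute nothing. Cubes densely filled by the design contribute little, by a screening effect. At a suitable scale, the remaining cubes have small total volume.

This alternative is inspired by the work of Bourgain (1987) on the dimension of harmonic measure. The screening step is a Caccioppoli-type energy estimate, related to those used for quasi-uniform designs by Hangelbroek et al. (2010).

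Let $\mathcal D_j$, $j\ge0$, be the set of dyadic cubes of side $2^{-j}$. A cube $Q$ has center $y_Q$ and volume $|Q|$, and $aQ$ is the open concentric cube with $a$ times its side. Put $|g|_s=\||u|^s\tilde g\|_{L^2}$. For compactly supported $\mu\in H^{-s}$ and $Q\in\mathcal D_j$, define
$$\|\mu\|_Q=\sup\{|\langle\mu,g\rangle|:\ g\in C_c^\infty(3Q),\ |g|_s\le1\},\qquad m_\mu(Q)=|Q|^{1/2}\|\mu\|_Q,$$
$$N_j(\mu)=\sum_{Q\in\mathcal D_j}m_\mu(Q),\qquad m^*_\mu(Q)=\sum_{Q'\in\mathcal D_j}\frac{m_\mu(Q')}{(1+2^j|y_Q-y_{Q'}|)^{d+1}}.$$
Constants denoted by $C$ never depend on the design, on $x$, on the levels, or on the integers $K,L$ introduced below.

**Proposition 2.** *There is an integer $J\ge3$, depending only on $k$, with the following property. Let $\mu=\phi+\lambda$, where $\phi\in L^2$ has compact support and $\lambda$ is a signed measure on $X\cup\{x\}$. If $k*\mu=0$ on $X$, then*
$$N_{j+J}(\mu)\le\tfrac12N_j(\mu)+CN_j(\phi),\qquad j\ge0.$$

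### 5.1 Local norms

**Lemma 1.** *Let $i\ge j\ge0$ and $Q\in\mathcal D_j$. Below, $R$ denotes a cube of $\mathcal D_i$.*

i) $\sum_R\|\mu\|_R^2\le C\|\mu\|_{-s}^2$, *and* $\sum_R\|\phi\|_R^2\le C2^{-2is}\|\phi\|_0^2$.

ii) *If a family of cubes $R\subset Q$ has total volume $\kappa|Q|$, the sum of $m_\mu(R)$ over this family is at most $C\sqrt\kappa\,m_\mu(Q)$. In particular, $N_i(\mu)\le CN_j(\mu)$.*

iii) $\sum_{R\subset Q}m^*_\mu(R)\le Cm^*_\mu(Q)$, *and* $\sum_{Q\in\mathcal D_j}m^*_\mu(Q)\le CN_j(\mu)$.

iv) *For $2\le p\le\infty$,*
$$|\langle\mu,f_j\rangle|\le C\,2^{js}\|f_j\|_{L^p}\,N_j(\mu)^{1-2/p}\,\|\mu\|_{-s}^{2/p}.$$

*Proof.* Call $g$ a *test function of level $i$* if it is a finite sum $\sum_Rg_R$ with $g_R\in C_c^\infty(3R)$ and $\sum_R|g_R|_s^2\le1$. Then
$$\|g\|_0\le C2^{-is},\qquad\|g\|_s\le C.\tag{3}$$
The first bound follows from the scaled Poincaré inequality and the bounded overlap of the cubes $3R$. Bounded overlap also gives the second for integer $s$. For other $s$, use the Gagliardo double integral: for each pair $(y,z)$, only boundedly many differences $\partial^\alpha g_R(y)-\partial^\alpha g_R(z)$ are nonzero.

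The $\ell^2$ norm of $(\|\mu\|_R)$ over a family of cubes is the supremum of $\langle\mu,g\rangle$ over the test functions built on that family. This proves i). Since $3R\subset3Q$ for $R\subset Q$, it also gives $\sum_{R\subset Q}\|\mu\|_R^2\le C\|\mu\|_Q^2$. The Cauchy–Schwarz inequality then yields ii).

If $R'\in\mathcal D_i$ lies in $Q'\in\mathcal D_j$, then
$$\sum_{R\subset Q}(1+2^i|y_R-y_{R'}|)^{-d-1}\le C(1+2^j|y_Q-y_{Q'}|)^{-d-1}.$$
Indeed, the left side is always bounded. When $Q$ and $Q'$ do not touch, it has $2^{(i-j)d}$ terms, each at most $C(2^i|y_Q-y_{Q'}|)^{-d-1}$. With ii), this proves the first part of iii). The second part holds because the weights are summable.

For iv), take a partition of unity $\psi_Q\in C_c^\infty(3Q)$, $Q\in\mathcal D_j$, with $|\partial^\alpha\psi_Q|\le C_\alpha2^{j|\alpha|}$. By scaling,
$$|\psi_Qf_j|_s\le C2^{js}\sum_{|\alpha|\le\lceil s\rceil}2^{-j|\alpha|}\|\partial^\alpha f_j\|_{L^2(3Q)}.$$
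By the inequalities of Hölder and Bernstein, these numbers have $\ell^p$ norm at most $C2^{js}2^{-jd(1/2-1/p)}\|f_j\|_{L^p}$. Interpolation between $\ell^1$ and $\ell^2$ bounds the $\ell^{p'}$ norm of $(\|\mu\|_Q)$ by $C(2^{jd/2}N_j(\mu))^{1-2/p}\|\mu\|_{-s}^{2/p}$. Multiplying the two bounds gives iv). ∎

### 5.2 The screening estimate

Let $\mu$ be as in Proposition 2, and let $D(y)$ be the distance from $y$ to $X\cup\{x\}$ in the maximum norm. Given an integer $L\ge1$, we call $R\in\mathcal D_i$

- *empty* if $3R$ does not meet $X\cup\{x\}$;
- *full* if $x\notin5R$ and $D\le2^{-i-L}$ on $5R$;
- *mixed* otherwise.

**Lemma 2.** *There are $L_0$ and $\gamma>0$, depending only on $k$, such that if $L\ge L_0$, $R\in\mathcal D_i$ is full and $l\ge i+L$, then*
$$\sum_{T\in\mathcal D_l,\ T\subset R}m_\mu(T)\le C2^{-\gamma L}m^*_\mu(R)+Cm^*_\phi(R).$$

*Proof.* Translate and dilate so that $R=[0,1)^d$, keeping the same names for the transported objects. All the quantities $m$ are multiplied by a common factor. Up to a constant factor, the covariance becomes $k'$, with spectral density $S'(u)=2^{2is}S(2^iu)$. Uniformly in $i$,
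$$S'(u)\ge c(1+|u|)^{-2s},\qquad|\partial^\alpha S'(u)|\le C_\alpha|u|^{-2s-|\alpha|}.$$
The function $r=k'*\mu$ vanishes on $X$. Put $A=m^*_\mu(R)$.

*Step 1: splitting the covariance.* Fix an even $\theta\in C_c^\infty$ with $0\le\theta\le1$ and $\theta=1$ on the unit ball. Write $k'=k_1+k_2$, with Fourier transforms
$$S_1=(1-\theta)S'+\theta,\qquad S_2=\theta(S'-1).$$
The density $S_1$ satisfies Assumptions 1 and 2 uniformly in $i$. Integration by parts therefore gives $|\partial^\alpha k_1(y)|\le C_\alpha|y|^{-d-1}$ for $|y|\ge1$.

Let $n_0=\lceil2s\rceil+d+1$. For $|\alpha|\ge n_0$, the function $u^\alpha S_2(u)$ has fixed compact support and uniformly bounded derivatives up to order $d+1$. Hence $|\partial^\alpha k_2(y)|\le C_\alpha(1+|y|)^{-d-1}$.

Fix $\chi\in C_c^\infty(5R)$ equal to $1$ on $3R$, and $\zeta\in C_c^\infty$ equal to $1$ on $7R$. A partition of unity at level $0$ shows that $\|\zeta\mu\|_{-s}\le CA$ and $\|\chi\phi\|_{-s}\le Cm^*_\phi(R)$. It also shows that $|\langle\mu,g\rangle|\le CA$ for every smooth $g$ whose derivatives up to order $\lceil s\rceil$ are bounded by $(1+|y|)^{-d-1}$. Consequently, in the decomposition
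$$r=k_1*(\zeta\mu)+b,\qquad b=k_1*((1-\zeta)\mu)+k_2*\mu,$$
we have
$$\|k_1*(\zeta\mu)\|_s\le CA,\qquad\sup_{5R}|\partial^\alpha b|\le CA\quad(|\alpha|=n_0).\tag{4}$$

*Step 2: the polynomial part.* Let $P$ be the Taylor polynomial of $b$ of degree $n_0-1$ at $y_R$. Since $r=0$ on $X$, (4) and the Sobolev embedding give $|P|\le CA$ on $X\cap5R$. As $R$ is full, each point of $3R$ is within $2^{-L}$ of $X\cap5R$. By equivalence of norms on polynomials of degree less than $n_0$,
$$\sup_{3R}|P|\le CA+C2^{-L}\sup_{3R}|P|.$$
For $L\ge L_0$, the last term can be absorbed. All derivatives of $b$ up to order $n_0$ are then bounded by $CA$ on $5R$, so $\|\chi b\|_{s+1}\le CA$.

*Step 3: localization.* The commutator $g\mapsto\chi(k_1*g)-k_1*(\chi g)$ is bounded from $H^{-s}$ to $H^{s+1}$, uniformly in $i$. Indeed, in Fourier variables its kernel is a constant times $\tilde\chi(u-u')(S_1(u')-S_1(u))$. The mean value theorem gives, for some $n$,
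$$|S_1(u')-S_1(u)|\le C(1+|u-u'|)^{n}(1+|u|)^{-s-1}(1+|u'|)^{-s},$$
and Young's inequality applies. Taking $g=\zeta\mu$, we find that $v=\chi r$ satisfies
$$v=k_1*(\chi\mu)+w,\qquad\|w\|_{s+1}\le CA,\qquad\|v\|_s\le CA.$$
Let $(\cdot,\cdot)_1$ be the inner product of the RKHS of $k_1$. For all $g\in H^s$,
$$|\langle\chi\mu,g\rangle-(v,g)_1|=|(w,g)_1|\le CA\|g\|_{s-1}.\tag{5}$$

*Step 4: the energy estimate.* The function $v$ is supported in $5R$ and vanishes on $X\cup\{x\}$. Fix $0<a<\min(1,s-d/2)$. Since $H^s\subset C^a$ and $R$ is full, $\|v\|_0\le C2^{-aL}A$. Interpolation gives
$$\|v\|_{s-1}\le C2^{-2\gamma L}A,\qquad\text{where }2\gamma=a\min(1,1/s).$$
Moreover, $\langle\chi\lambda,v\rangle=0$. Taking $g=v$ in (5), we obtain
$$\|v\|_s^2\le C2^{-2\gamma L}A^2+Cm^*_\phi(R)\|v\|_s,$$
and therefore $\|v\|_s\le C2^{-\gamma L}A+Cm^*_\phi(R)$.

Finally, let $g$ be a test function built on the cubes $T\subset R$, which now have level $l-i\ge L$. Then $\chi g=g$, and (3) gives $\|g\|_s\le C$ and $\|g\|_{s-1}\le C2^{-2\gamma L}$. Taking the supremum over $g$ in (5) yields
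$$\Big(\sum_T\|\mu\|_T^2\Big)^{1/2}\le C2^{-\gamma L}A+Cm^*_\phi(R).$$
Since $\sum_T|T|=1$, the Cauchy–Schwarz inequality concludes the proof. ∎

### 5.3 Proof of Proposition 2

Fix $L\ge L_0$, $K\ge1$ and $Q\in\mathcal D_j$. We first find a level $i\in\{j+2,\dots,j+K+1\}$ at which few subcubes of $Q$ are mixed.

At each level, at most $5^d$ cubes satisfy $x\in5R$. Over the levels considered, their total volume is at most $5^d|Q|$.

Let $R\subset Q$ be any other mixed cube of level $i$. As it is not empty, $D\le4\cdot2^{-i}$ on $5R$. As it is not full, $D(y)>2^{-i-L}$ for some $y\in5R$. The cube of side $2^{-i-L}$ centered at $y$ therefore lies in $7R\cap U_i$, where
$$U_i=\{2^{-i-L-1}<D\le5\cdot2^{-i}\}.$$
Thus $|R|\le2^{Ld}|7R\cap U_i|$. The cubes $7R$ lie in $3Q$, and those of a given level overlap at most $7^d$ times. Each point belongs to at most $L+4$ of the sets $U_i$. The volume of the mixed subcubes, summed over the $K$ levels, is therefore at most $C_L|Q|$, with
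$$C_L=21^d\,2^{Ld}(L+4)+5^d.$$
Hence, at some level $i=i(Q)$, they occupy a fraction at most $C_L/K$ of $Q$.

Put $J=K+L+1$, so that $j+J\ge i+L$. Group the subcubes $T\in\mathcal D_{j+J}$ of $Q$ according to the cube $R\in\mathcal D_i$ that contains them. If $R$ is empty, then $m_\mu(T)=m_\phi(T)$. We apply Lemma 1 ii) to the empty and mixed cubes, and Lemmas 2 and 1 iii) to the full ones. This gives
$$\sum_{T\subset Q}m_\mu(T)\le C\big(\sqrt{C_L/K}+2^{-\gamma L}\big)m^*_\mu(Q)+Cm^*_\phi(Q).$$
Summing over $Q$ with Lemma 1 iii), we get
$$N_{j+J}(\mu)\le C\big(\sqrt{C_L/K}+2^{-\gamma L}\big)N_j(\mu)+CN_j(\phi).$$
Choose $L$, and then $K$, so that the first coefficient is at most $1/2$. ∎

### 5.4 End of the proofs

Set $\varepsilon=1/J$. Since $\varepsilon<d/2$, the condition $t>s-\varepsilon(1-2/p)$ implies $t>d/p$. The series $\sum f_j$ therefore converges uniformly for $f\in B^t_p$.

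*Proof of Theorem 1.* By stationarity, assume $x=0$. Let $\mu=\mu_{X,0}$, $r=k*\mu$ and $\sigma=\sigma(0;X)$. We first prove that $N_0(\mu)\le C\sigma$.

For $n\ge1$, the function $y_1^{2n}r(y)$ vanishes on the support of $\mu$. Thus $\langle y_1^n\mu,y_1^nr\rangle=0$, that is,
$$\int\overline{\partial_1^n\tilde\mu}\;\partial_1^n(S\tilde\mu)\,du=0.$$
Let $A_n^2=\int S|\partial_1^n\tilde\mu|^2$, which is finite. Leibniz's rule and the bounds $|\partial^\alpha S|\le C_\alpha S$ give $A_n^2\le C_nA_n\sum_{l<n}A_l$. By induction, $\|y_1^n\mu\|_{-s}\le C_n\sigma$, and likewise for the other coordinates.

Hence $\|W\mu\|_{-s}\le C\sigma$ for $W(y)=1+y_1^{2d}+\dots+y_d^{2d}$. Writing $\langle\mu,g\rangle=\langle W\mu,g/W\rangle$, we get $\|\mu\|_Q\le C\sigma(1+|y_Q|)^{-2d}$ for $Q\in\mathcal D_0$. Summation gives $N_0(\mu)\le C\sigma$.

Proposition 2 with $\phi=0$ and Lemma 1 ii) now give $N_j(\mu)\le C2^{-\varepsilon j}\sigma$. By Lemma 1 iv),
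$$|\langle\mu,f\rangle|\le C\sigma\|f\|_{t,p}\sum_{j\ge0}2^{j(s-t-\varepsilon(1-2/p))},$$
and the series converges. ∎

*Proof of Theorem 2.* Let $\phi\in L^2$ vanish outside $\mathbb X$, with $\|\phi\|_0\le1$. Define $\mu$ by
$$\langle\mu,f\rangle=\int\phi\,(f-I_Xf).$$
Then $\mu-\phi$ is a measure on $X$. Also $k*\mu=0$ on $X$, because $I_X$ reproduces $k(\cdot-y)$ for $y\in X$.

Write $E=E(X)$, so that $0<E\le C$ and $\|\mu\|_{-s}\le CE$. At most $C2^{jd}$ cubes $3Q$ of level $j$ meet $\overline{\mathbb X}$. Lemma 1 i) therefore gives
$$N_j(\mu)\le CE,\qquad N_j(\phi)\le C2^{-js}.$$
Let $j_0\ge0$ be the least integer with $2^{-j_0s}\le E$. Iterating Proposition 2 and using $Js>1$, we obtain
$$N_{j_0+nJ}(\mu)\le C2^{-n}E+C\sum_{l<n}2^{l-n}2^{-(j_0+lJ)s}\le C2^{-n}E.$$
Thus $N_j(\mu)\le CE\,2^{-\varepsilon(j-j_0)_+}$ for all $j$. Since $0<s-t<\varepsilon(1-2/p)$, Lemma 1 iv) yields
$$|\langle\mu,f\rangle|\le CE\,2^{j_0(s-t)}\|f\|_{t,p}\le CE^{t/s}\|f\|_{t,p}.$$
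It remains to take the supremum over $\phi$. ∎

## 6 Proof of Proposition 1

By the Banach–Steinhaus theorem, the inclusion $B^t_p\subset\mathcal Z$ implies (2). We test (2) on particular designs. Below, $\psi$ is a smooth function with small support and $\psi(0)=1$.

*Assertion i).* Fix an integer $n>s$, and take $x=0$ and $X=\{he_1,\dots,nhe_1\}$. The kriging variance is at most the variance of the $n$th difference on these points, so
$$\sigma^2(0;X)\le C\int\min(1,|hu|)^{2n}S(u)\,du\le Ch^{2s-d}.$$
For $f=\psi(\cdot/h)$, the error is $1$ and $\|f\|_{t,p}\le Ch^{d/p-t}$. Letting $h\to0$ in (2) proves the assertion.

*Assertion ii).* We use a design that zigzags around a level surface. The mechanism resembles Babuška's plate paradox (see Babuška and Pitkäranta, 1990).

The covariance is even and smooth away from the origin. Choose $x\ne0$ with $\nabla k(x)\ne0$, and put $g=k(\cdot-x)-k(\cdot+x)$. Then $g(0)=0$ and $\nabla g(0)\ne0$. There is therefore a local diffeomorphism $\Phi$ with $\Phi(0)=0$ and $g(\Phi(y))=y_d$.

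Fix a small $c_0>0$. For small $h$, set $\eta=h^{s-1/2}\le h$ and
$$z_n=(hn,(-1)^{n_1}\eta),\qquad n\in\mathbb Z^{d-1},\quad|hn|\le c_0.$$
Take $X=\{\Phi(z_n)\}$ and
$$f=\eta\sum_n(-1)^{n_1}\psi\big((\cdot-\Phi(z_n))/h\big).$$
The bumps have disjoint supports. Hence $f=g$ on $X$, $f(\pm x)=0$ and $\|f\|_{t,p}\le C\eta h^{1/p-t}$. By (2),
$$\|I_Xg\|_{\mathcal H}^2=(I_Xf,g)_{\mathcal H}=I_Xf(x)-I_Xf(-x)\le Ch^{s-1/2+1/p-t}.\tag{6}$$

To bound the left side from below, multiply $(I_Xg)\circ\Phi$ by a fixed cutoff. This gives a function $q$ with $\|q\|_s\le C\|I_Xg\|_{\mathcal H}$ and $q(z_n)=(-1)^{n_1}\eta$. Let $\theta\ge0$ be smooth, nonzero and supported in the ball of radius $c_0$ of $\mathbb R^{d-1}$. The measure
$$\mu=h^{d-1}\sum_n(-1)^{n_1}\theta(hn)\,\delta_{z_n}$$
satisfies $\langle\mu,q\rangle\ge c\eta$. Writing $u=(u',u_d)$, Poisson's formula gives
$$\tilde\mu(u)=\cos(\eta u_d)\,G(u'+\pi e_1/h)-i\sin(\eta u_d)\,G(u'),\qquad G(u')=\sum_{n\in\mathbb Z^{d-1}}\tilde\theta(u'+2\pi n/h).$$

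As $G$ is uniformly bounded, $|G(u')|^2\le C\sum_n|\tilde\theta(u'+2\pi n/h)|$. Insert this in $\|\mu\|_{-s}^2$ and integrate first in $u_d$. A translate of $\tilde\theta$ centered at $\pi n/h$, $n\ne0$, contributes at most $C(|n|/h)^{1-2s}$. These terms are summable because $2s>d$. The only translate centered at $0$ carries the sine factor. Since $s\ge3/2$,
$$\|\mu\|_{-s}^2\le Ch^{2s-1}+C\int\frac{\sin^2(\eta u_d)}{(1+u_d^2)^s}\,du_d\le C\eta^2\log(1/h).$$
Thus $\|q\|_s^2\ge c/\log(1/h)$. Comparison with (6) as $h\to0$ gives $t\ge s-1/2+1/p$.

*Assertion iii).* Oscillations of the spectral density are known to weaken the screening effect (see Stein, 2011). We use a quadratic phase, which spreads the kriging weights over a whole region.

Let $\theta$ be smooth, radial, nonzero and supported in $\{1<|u|<2\}$, with $0\le\theta\le1$. Set
$$\omega_j(u)=\theta(2^{-j}u)\cos(2^{-j}|u|^2),\qquad\frac1{S(u)}=(1+|u|^2)^s\Big(2+\sum_{j\ge0}\omega_j(u)\Big).$$
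The $\omega_j$ have disjoint supports, so Assumption 1 holds. By assertion i), it suffices to consider $p\ge2$.

We recall Kolmogorov's interpolation formula on a lattice. For $h\le1$, let $S_h(u)=\sum_{n\in\mathbb Z^d}S(u+2\pi n/h)$, and define $r$ by $\tilde r=S/S_h$. Since $1/S_h$ is continuous and periodic, $r$ lies in the closed span of the $k(\cdot-y)$, $y\in h\mathbb Z^d$. Since the periodization of $\tilde r$ equals $1$, the function $r$ vanishes on $h\mathbb Z^d\setminus\{0\}$. Hence $k*\mu_{X,0}$ converges in $\mathcal H$ to a nonzero multiple of $r$ as $X$ increases to $h\mathbb Z^d\setminus\{0\}$. Moreover,
$$\|r\|_{\mathcal H}^2=(2\pi)^{-d}\int_{[-\pi/h,\pi/h]^d}\frac{du}{S_h(u)}\le Ch^{-2s-d}.$$
For Schwartz functions $f$, passing to the limit in (2) therefore gives
$$\Big|\int\tilde f/S_h\Big|\le Ch^{-s-d/2}\|f\|_{t,p}.\tag{7}$$

Take $\tilde f=(1+|u|^2)^{-s}\omega_j$ and $h=\kappa2^{-j}$, with $0<\kappa\le1$. By the Riemann–Lebesgue lemma,
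$$\int\tilde f/S=\int(2\omega_j+\omega_j^2)\ge c2^{jd}$$
for large $j$. On the support of $\omega_j$ we have $0\le S_h-S\le Ch^{2s}$, and so $|1/S-1/S_h|\le C\kappa^{2s}/S$. For a small fixed $\kappa$, the left side of (7) is thus at least $c2^{jd}/2$.

The function $f$ is the convolution of the inverse Fourier transforms of $\cos(2^{-j}|u|^2)$ and $(1+|u|^2)^{-s}\theta(2^{-j}u)$. The first is a Fresnel kernel bounded by $C2^{jd/2}$. The second has $L^1$ norm at most $C2^{-2js}$. Hence $\|f\|_{L^\infty}\le C2^{j(d/2-2s)}$, and Plancherel's theorem gives the same bound in $L^2$. It follows that $\|f\|_{t,p}\le C2^{j(t+d/2-2s)}$.

Inequality (7) now reads $2^{jd}\le C2^{j(d+t-s)}$ for all large $j$, which forces $t\ge s$. ∎

## References

Arcangéli R, López de Silanes MC, Torrens JJ (2007) An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. Numer Math 107:181–211

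Babuška I, Pitkäranta J (1990) The plate paradox for hard and soft simple support. SIAM J Math Anal 21:551–576

Blumenthal RM, Getoor RK (1960) Some theorems on stable processes. Trans Amer Math Soc 95:263–273

Bourgain J (1987) On the Hausdorff dimension of harmonic measure in higher dimension. Invent Math 87:477–483

Brownlee R, Light W (2004) Approximation orders for interpolation by surface splines to rough functions. IMA J Numer Anal 24:179–192

Ehring T, Vogel MP, Haasdonk B (2025) Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262

Hangelbroek T, Narcowich FJ, Ward JD (2010) Kernel approximation on manifolds I: bounding the Lebesgue constant. SIAM J Math Anal 42:1732–1760

Jones DR, Schonlau M, Welch WJ (1998) Efficient global optimization of expensive black-box functions. J Global Optim 13:455–492

Narcowich FJ, Ward JD, Wendland H (2006) Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. Constr Approx 24:175–186

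Shadrin A (2001) The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. Acta Math 187:59–137

Stein ML (2011) When does the screening effect hold? Ann Statist 39:2795–2819

Tuo R, Wang W (2020) Kriging prediction with isotropic Matérn correlations: robustness and experimental designs. J Mach Learn Res 21; arXiv:1911.05570

Vazquez E, Bect J (2009) Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479

Wendland H (2005) Scattered Data Approximation. Cambridge University Press

Yakowitz SJ, Szidarovszky F (1985) A comparison of kriging with nonparametric regression methods. J Multivariate Anal 16:21–53
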